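\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\supp}{supp}
\numberwithin{equation}{section}

\title{A short proof of finite-step convergence for\\ thresholding algorithms with feedbacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Null space tuning with hard thresholding and feedback (NST+HT+FB) is an iterative method for sparse signal recovery. Han, Li, Song and Wang proved that, under a preconditioned restricted isometry condition, it recovers every $s$-sparse signal in a number of iterations proportional to $s$. We give a short proof of their theorem, with a smaller constant. It rests on one observation: if the energy of the missed entries is halved repeatedly, then each of the missed sets contains an index that belongs to no later one. The entries of the signal need not be sorted or grouped by size. When the contraction factor is at most $1/\sqrt2$, the bound is $s$ iterations, and this is attained. The same argument covers noisy measurements and the adaptive scheme AdptNST+HT+FB.
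\end{abstract}

\section{Introduction}

The basic problem of compressive sensing is to find a vector $x\in\mathbb R^N$ with at most $s$ nonzero entries from the data
\begin{equation}
y=Ax,
\end{equation}
where $A\in\mathbb R^{M\times N}$ has rank $M<N$. Finding the sparsest solution of a general linear system is NP-hard \cite{Nat}, but many methods succeed when $A$ has a restricted isometry property \cite{CT}. Among them are convex relaxation \cite{CT}, greedy methods such as subspace pursuit \cite{DM} and CoSaMP \cite{NT}, and thresholding methods such as hard thresholding pursuit \cite{F}.

The NST+HT+FB algorithm of Li, Liu and Mi \cite{LLM} belongs to the last family. Its error contracts by a factor $\rho_{3s}$, defined in Section~\ref{sec:prelim}. The main theorem of Han, Li, Song and Wang \cite[Theorem 5.2]{HLSW} states that, if $\rho_{3s}<1$, every $s$-sparse vector is recovered exactly after
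\begin{equation}\label{eq:old}
n\le\frac{\ln(2/\rho_{3s})}{\ln(1/\rho_{3s})}\,s
\end{equation}
iterations. The difficulty is to obtain a bound that does not depend on the sizes of the entries of $x$.

Bounds of this kind go back to Dai and Milenkovic \cite[Theorem 6]{DM} and to Needell and Tropp \cite{NT}. The proof of \eqref{eq:old} follows the analysis of hard thresholding pursuit by Bouchot, Foucart and Hitczenko \cite{BFH}. After establishing the contraction, it proves a criterion for capturing the next largest entries and divides the sorted entries into bands of comparable size. It then assigns a waiting time to each band, and sums the waiting times by the concavity of the logarithm. Satpathi and Chakraborty \cite{SC} shorten the capture criterion for subspace pursuit by tracking, as in \cite{DM}, the energy of the missed entries. For the count itself they invoke the band argument of \cite{BFH}.

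In this paper, everything after the contraction is replaced by a pigeonhole argument of a few lines, Lemma~\ref{lem:count}. The proof of \eqref{eq:old} consists of the three lemmas of Section~\ref{sec:lemmas} and their combination in Theorem~\ref{thm:main}, and it gives $\sqrt2$ in place of $2$. The noisy and adaptive theorems of \cite{HLSW} are then derived from the same lemmas.

The ingredients are not new. Lemmas~\ref{lem:thr} and~\ref{lem:fb} are Foucart's estimates \cite{F}, also used in \cite{HLSW,HLS}. Lemma~\ref{lem:count} is the known fact that a sequence of positive subset sums of $s$ nonnegative numbers, each at most half the previous one, has at most $s$ terms. This fact is recorded in \cite{HM}, and Problem~2 of the 1996 USA Mathematical Olympiad is a close relative. Such sequences are a standard tool for counting the steps of the discrete Newton method; see \cite{GGJ}. Our contribution is to use this fact in place of the band argument, which to our knowledge has not been done before. All three lemmas are proved below.

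We use the following notation. The support of $x$ is $S$, so that $|S|\le s$. The complement of an index set $T$ is $T^c$, and $\triangle$ denotes the symmetric difference. The vector $v_T$ agrees with $v$ on $T$ and vanishes elsewhere; vectors supported on $T$ are identified with elements of $\mathbb R^T$. The columns of $A$ indexed by $T$ form the matrix $A_T$, and $A_T^\dagger=(A_T^*A_T)^{-1}A_T^*$, with $A_\emptyset^\dagger=0$.

\section{The framework of the algorithms}

Let $y=Ax+e$, where $e$ is a possible measurement error, and let $P=I-A^*(AA^*)^{-1}A$ be the orthogonal projector onto $\ker A$. Start from any $x^0$ with $Ax^0=y$. At step $k$, let $T_k$ index $s$ entries of $x^k$ of largest modulus, with ties broken arbitrarily, and set
\[
\text{(NST+HT+FB)}\qquad
\left\{
\begin{aligned}
u^k&=x^k_{T_k}+A_{T_k}^\dagger A_{T_k^c}x^k_{T_k^c},\\
x^{k+1}&=x^k+P(u^k-x^k).
\end{aligned}
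\right.
\]
The adaptive scheme AdptNST+HT+FB of \cite{HLSW} is the same iteration with $|T_k|=k$. As in \cite{HLSW}, the output after $n$ iterations is $u^n$.

Since $AP=0$, we have $Ax^k=y$ for every $k$. The two steps therefore read
\begin{equation}\label{eq:alg}
u^k=A_{T_k}^\dagger y,\qquad x^{k+1}=x+P(u^k-x)+A^*(AA^*)^{-1}e .
\end{equation}
We use nothing about $T_0$ except $|T_0|\le s$, so the start $T_0=\emptyset$, $u^0=0$ is covered as well. Progress is measured by the norm of the missed entries,
\[
a_k=\|x_{T_k^c}\|_2 .
\]

\section{Preliminary results}\label{sec:prelim}

\begin{definition}[\cite{CT,LLM}]
The restricted isometry constant and the preconditioned restricted isometry constant of order $t\ge1$ are
\[
\delta_t=\max_{|U|\le t}\|I-A_U^*A_U\|_{2\to2},\qquad
\gamma_t=\max_{|U|\le t}\|I-A_U^*(AA^*)^{-1}A_U\|_{2\to2}.
\]
When $\delta_t<1$, put $\rho_t=\sqrt2\,\gamma_t/\sqrt{1-\delta_t^2}$. Any hypothesis on $\rho_t$ includes the assumption $\delta_t<1$.
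\end{definition}

These constants are nondecreasing in $t$, and $\gamma_t>0$ because $P$ has positive trace. If $\delta_t<1$, then $A_T^\dagger$ is defined for all $|T|\le t$. The matrices in the definition are principal submatrices of $I-A^*A$ and of $P$. Hence
\begin{equation}\label{eq:rip}
\|((I-A^*A)h)_U\|_2\le\delta_t\|h\|_2,\qquad \|(Ph)_U\|_2\le\gamma_t\|h\|_2
\qquad\text{if }|U\cup\supp h|\le t.
\end{equation}

\section{Thresholding, feedback and counting}\label{sec:lemmas}

The first two lemmas describe the two halves of an iteration. The third turns geometric decay into termination.

\begin{lemma}\label{lem:thr}
Let $T$ index $|T|\ge s$ entries of $z=x+v$ of largest modulus. Then
\[
\|x_{T^c}\|_2\le\sqrt2\,\|v_{S\triangle T}\|_2 .
\]
\end{lemma}

\begin{proof}
Since $|S\setminus T|\le|T\setminus S|$, the choice of $T$ gives $\|z_{S\setminus T}\|_2\le\|z_{T\setminus S}\|_2=\|v_{T\setminus S}\|_2$. Thus
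\[
\|x_{T^c}\|_2=\|(z-v)_{S\setminus T}\|_2\le\|v_{T\setminus S}\|_2+\|v_{S\setminus T}\|_2\le\sqrt2\,\|v_{S\triangle T}\|_2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:fb}
If $|S\cup T|\le t$ and $\delta_t<1$, then $h=A_T^\dagger Ax-x$ satisfies
\[
\|h\|_2\le\frac{\|x_{T^c}\|_2}{\sqrt{1-\delta_t^2}}.
\]
\end{lemma}

\begin{proof}
The normal equations say that $(A^*Ah)_T=0$, so $h_T=((I-A^*A)h)_T$. Also $h_{T^c}=-x_{T^c}$. By \eqref{eq:rip}, $\|h\|_2^2\le\delta_t^2\|h\|_2^2+\|x_{T^c}\|_2^2$.
\end{proof}

\begin{lemma}\label{lem:count}
If $D_0,\dots,D_s\subseteq S$ satisfy $\|x_{D_{j+1}}\|_2^2\le\frac12\|x_{D_j}\|_2^2$ for $0\le j<s$, then $D_s=\emptyset$.
\end{lemma}

\begin{proof}
Suppose that $D_s\ne\emptyset$. Then every $\|x_{D_j}\|_2$ is positive, and for $j<s$,
\[
\|x_{D_{j+1}\cup\dots\cup D_s}\|_2^2\le\Bigl(\frac12+\frac14+\dots+\frac1{2^{s-j}}\Bigr)\|x_{D_j}\|_2^2<\|x_{D_j}\|_2^2 .
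\]
So each of $D_0,\dots,D_s$ contains an index that lies in no later set. These are $s+1$ distinct elements of $S$, a contradiction.
\end{proof}

\section{The number of iterations of NST+HT+FB}

\subsection{Uniform recovery from exact measurements}

\begin{theorem}\label{thm:main}
Let $y=Ax$ with $x$ $s$-sparse, and suppose that $\delta_{2s}^2+2\gamma_{3s}^2<1$. Put
\[
\rho=\frac{\sqrt2\,\gamma_{3s}}{\sqrt{1-\delta_{2s}^2}},\qquad
l=\Bigl\lceil\frac{\ln2}{\ln(1/\rho^2)}\Bigr\rceil .
\]
Then NST+HT+FB gives $u^k=x$ for all $k\ge ls$. In particular, if $\rho_{3s}<1$, then $x$ is recovered after
\[
n\le\frac{\ln(\sqrt2/\rho_{3s})}{\ln(1/\rho_{3s})}\,s
\]
iterations, and \eqref{eq:old} holds.
\end{theorem}

\begin{proof}
By \eqref{eq:alg}, $x^{k+1}=x+P(u^k-x)$, where $u^k-x$ is supported on $S\cup T_k$. Lemma~\ref{lem:thr}, inequality \eqref{eq:rip} and Lemma~\ref{lem:fb} give, in turn,
\[
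a_{k+1}\le\sqrt2\,\|(P(u^k-x))_{S\triangle T_{k+1}}\|_2\le\sqrt2\,\gamma_{3s}\|u^k-x\|_2\le\rho\,a_k .
\]
Since $\rho^{2l}\le\frac12$, Lemma~\ref{lem:count} applies to $D_j=S\setminus T_{jl}$ and yields $a_{ls}=0$. Thus $a_k=0$ for all $k\ge ls$, and $u^k=x$ by Lemma~\ref{lem:fb}. Finally, if $\rho_{3s}<1$, then $\rho\le\rho_{3s}<1$ and $l\le1+\ln\sqrt2/\ln(1/\rho_{3s})$.
\end{proof}

\begin{remark}
If $\rho^2\le\frac12$, that is, if $\delta_{2s}^2+4\gamma_{3s}^2\le1$, then $s$ iterations suffice. For a Parseval frame we have $\gamma_t=\delta_t$, and this condition holds when $\delta_{3s}\le1/\sqrt5$. For an arbitrary $A$ and $e=0$, hard thresholding pursuit is the iteration \eqref{eq:alg} with $I-A^*A$ in place of $P$. The same proof shows that it needs at most $s$ iterations when $\delta_{3s}\le1/\sqrt5$.
\end{remark}

\begin{remark}
The bound $s$ is attained with arbitrarily small $\rho$. Let $N>3s$, and let the rows of $A$ be an orthonormal basis of the hyperplane orthogonal to $\mathbf 1=(1,\dots,1)^*$. Then $P=I-A^*A=\mathbf 1\mathbf 1^*/N$ and $\delta_{3s}=\gamma_{3s}=3s/N$. Take $S=\{1,\dots,s\}$ and $x_i=N^{-i}$ on $S$, and start from $T_0=\emptyset$.

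Suppose that $T_k\cap S=\{1,\dots,k\}$ for some $0\le k<s$, and write $P(u^k-x)=-c\mathbf 1$. By the normal equations, $u^k-x$ equals $-c$ on $T_k$. Summing its entries gives
\[
c=\frac{x_{k+1}+\dots+x_s}{N-|T_k|},\qquad\text{so that}\qquad \frac{x_{k+1}}N\le c<\frac{x_{k+1}}2 .
\]
The entries of $x^{k+1}=x-c\mathbf 1$ have modulus greater than $c$ for $i\le k+1$, less than $c$ for $k+1<i\le s$, and equal to $c$ at the other $N-s>s$ indices. Hence $T_{k+1}\cap S=\{1,\dots,k+1\}$. By induction, exactly $s$ iterations are needed.
\end{remark}

\subsection{Uniform recovery from noisy measurements}

Let $x\ne0$ and $x_{\min}=\min_{i\in S}|x_i|$. Each $a_k$ is either zero or at least $x_{\min}$, so a small error term can be absorbed into the contraction. Let $\theta_t$ be the restricted isometry constant of $(AA^*)^{-1}A$, and for $l\ge1$ put
\[
\omega_{t,l}=(1+\rho_t+\dots+\rho_t^{l-1})
\Bigl(\frac{\sqrt2\,\gamma_t\sqrt{1+\delta_t}}{1-\delta_t}+\sqrt{2(1+\theta_t)}\Bigr).
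\]
This is the constant $\omega_t$ of \cite[Section 5]{HLSW}, with its terms collected and its dependence on $l$ displayed. It increases with $l$.

\begin{lemma}\label{lem:noise}
Run either algorithm on $y=Ax+e$. Suppose that $\delta_t<1$, and that $|T_{j+1}|\ge s$ and $s+|T_j|+|T_{j+1}|\le t$ for $k\le j<k+l$. Then
\begin{equation}\label{eq:noise}
a_{k+l}\le\rho_t^l\,a_k+\omega_{t,l}\|e\|_2 .
\end{equation}
If in addition $\omega_{t,l}\|e\|_2\le x_{\min}/2$, then $a_{k+l}\le2\rho_t^l\,a_k$.
\end{lemma}

\begin{proof}
Write $u^j-x=(A_{T_j}^\dagger Ax-x)+A_{T_j}^\dagger e$. The singular values of $A_{T_j}$ are at least $\sqrt{1-\delta_t}$, so Lemma~\ref{lem:fb} gives
\[
\|u^j-x\|_2\le\frac{a_j}{\sqrt{1-\delta_t^2}}+\frac{\|e\|_2}{\sqrt{1-\delta_t}} .
\]
Any set of at most $t$ rows of $A^*(AA^*)^{-1}$ forms a matrix of norm at most $\sqrt{1+\theta_t}$. By \eqref{eq:alg}, Lemma~\ref{lem:thr} and \eqref{eq:rip},
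\[
a_{j+1}\le\sqrt2\,\gamma_t\|u^j-x\|_2+\sqrt{2(1+\theta_t)}\,\|e\|_2\le\rho_ta_j+\omega_{t,1}\|e\|_2 .
\]
Iterating gives \eqref{eq:noise}. The last claim is trivial if $a_{k+l}=0$. Otherwise $a_{k+l}\ge x_{\min}$, and the error term in \eqref{eq:noise} is at most $a_{k+l}/2$.
\end{proof}

Once the support is captured, only the term $A_{T_n}^\dagger e$ remains in $u^n-x$. Thus, provided $\delta_{|T_n|}<1$,
\begin{equation}\label{eq:final}
S\subseteq T_n\quad\Longrightarrow\quad\|x-u^n\|_2\le\frac{\|e\|_2}{\sqrt{1-\delta_{|T_n|}}} .
\end{equation}

\begin{theorem}\label{thm:noisy}
Let $y=Ax+e$ with $x$ $s$-sparse. Suppose that $\rho_{3s}^2\le\sqrt2/8$ and $\omega_{3s,1}\|e\|_2\le x_{\min}/2$. Then, for all $n\ge2s$, NST+HT+FB satisfies
\[
S\subseteq T_n\qquad\text{and}\qquad\|x-u^n\|_2\le\frac{\|e\|_2}{\sqrt{1-\delta_s}} .
\]
\end{theorem}

\begin{proof}
Lemma~\ref{lem:noise} gives $a_{k+1}\le2\rho_{3s}a_k$ for all $k$, and $(2\rho_{3s})^4\le\frac12$. Lemma~\ref{lem:count} with $D_j=S\setminus T_{2j}$ yields $a_{2s}=0$. So $a_n=0$ for $n\ge2s$, and \eqref{eq:final} applies.
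\end{proof}

\begin{remark}
This contains \cite[Theorem 5.4]{HLSW}, whichever value of $l$ is used in $\omega_{3s}$. That theorem allows $3s$ iterations, and its noise condition has the smaller constant $1/\sqrt2-1/4$ in place of $1/2$.
\end{remark}

\section{The number of iterations of the adaptive scheme}

For AdptNST+HT+FB we begin counting at step $s$, when the index sets are large enough for Lemma~\ref{lem:thr}.

\begin{theorem}\label{thm:adapt}
Let $y=Ax+e$ with $x$ $s$-sparse. Let $l\ge1$ and $t\ge(2l+3)s$ be integers, and put $n=(l+1)s$. Suppose that either
\begin{enumerate}
\item[(i)] $e=0$ and $\rho_t^{2l}\le\frac12$, or
\item[(ii)] $\omega_{t,l}\|e\|_2\le x_{\min}/2$ and $\rho_t^{2l}\le\frac18$.
\end{enumerate}
Then AdptNST+HT+FB satisfies $S\subseteq T_n$ and $\|x-u^n\|_2\le\|e\|_2/\sqrt{1-\delta_n}$.
\end{theorem}

\begin{proof}
For $s\le j<n$ we have $|T_{j+1}|\ge s$ and $s+|T_j|+|T_{j+1}|\le s+2n\le t$. In both cases, Lemma~\ref{lem:noise} gives $a_{k+l}^2\le\frac12a_k^2$ for $s\le k\le n-l$. Apply Lemma~\ref{lem:count} to $D_j=S\setminus T_{s+jl}$, and then use \eqref{eq:final}.
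\end{proof}

\begin{remark}
Theorem 6.2 of \cite{HLSW} assumes that $e=0$ and $\rho_t<1/\alpha$, where $\alpha>1$ and $t=5s+\lceil\ln4/\ln\alpha\rceil s$. Take $l=\lceil\ln2/\ln(1/\rho_t^2)\rceil$. Then $2l+3<5+\ln2/\ln\alpha$, so case (i) applies, with
\[
n<\Bigl(2+\frac{\ln2}{2\ln\alpha}\Bigr)s .
\]
The bound in \cite{HLSW} is $(2+\ln2/\ln\alpha)s$.

Theorem 6.4 of \cite{HLSW} assumes that $\rho_t<1/\alpha$ for $t=5s+\lceil\ln32/\ln\alpha\rceil s$, and that $\omega_t\|e\|_2\le(1/\sqrt2-1/4)x_{\min}$. Its statement leaves the parameter $l$ in $\omega_t$ implicit, and we read it as in its proof, where every value used is at least $\lceil\ln16/\ln(1/\rho_t^2)\rceil$. Our noise condition therefore holds for $l=\lceil\ln8/\ln(1/\rho_t^2)\rceil$. Since $2l+3<5+\ln8/\ln\alpha$, case (ii) applies, with
\[
n<\Bigl(2+\frac{\ln8}{2\ln\alpha}\Bigr)s .
\]
The bound in \cite{HLSW} has $32$ in place of $8$, and the error estimate there follows because $\delta_n$ is nondecreasing in $n$.
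\end{remark}

\section{Conclusions}

The linear bound on the number of iterations of NST+HT+FB follows from a one-step contraction and the pigeonhole principle. This gives the four uniform recovery theorems of \cite{HLSW} with smaller iteration counts, and the optimal count $s$ when $\delta_{2s}^2+4\gamma_{3s}^2\le1$. The results of \cite{HLSW} on random signals and random matrices rest on different arguments and have not been considered here. Lemma~\ref{lem:count} makes no reference to the algorithm, so it applies to any method for which the energy of the missed entries contracts by a fixed factor at each step.

\end{document}
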